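\documentclass[a4paper,11pt,reqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumerate,geometry,hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbb E}
\newcommand{\bP}{\mathbb P}
\newcommand{\cF}{\mathcal F}
\newcommand{\cO}{\mathcal O}
\newcommand{\cV}{\mathcal V}
\newcommand{\cC}{\mathcal C}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\ind}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\im}{Im}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
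\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title[HJB equations with state constraints]{HJB equations and stochastic control with state constraints in Hilbert spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider a finite horizon control problem for an Ornstein--Uhlenbeck process in a Hilbert space, in which the state must remain almost surely in a closed set $K$. The control acts in all directions and has a strictly convex cost of order $|u|^q$. The noise has injective covariance, and the transition semigroup satisfies a gradient bound of order $t^{-\delta}$ with $\delta<1$. Without regularity or convexity of $K$, we prove that in the interior of $K$ the value function is a local mild solution of the Hamilton--Jacobi--Bellman equation, continuously differentiable in the state. Optimal controls exist in the weak formulation and are in feedback form while the state is in the interior. For $q$ above an explicit value the interior can be taken in a smaller Banach space, which covers the stochastic heat equation with a pointwise positivity constraint. If $K$ is convex, the value function is the maximal solution. If moreover $q>1/(1-\delta)$, admissible trajectories never reach the boundary, and the value function is the only solution bounded below that blows up at the boundary in a probabilistic sense. For every $\delta\in(1/2,1)$ and $q<1/(1-\delta)$, such a solution can fail to exist.
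\end{abstract}

\maketitle

\noindent\emph{AMS 2020:} 35R15, 49L12, 49N35, 60H15, 93E20.

\tableofcontents

\section{Introduction}

A controlled system can be tied to a region of its state space in two ways. One can stop it when it leaves the region, or one can forbid the controls that let it leave. With additive nondegenerate noise the second problem is much more singular than the first. Bounded controls cannot hold the state back, so the Hamiltonian is superlinear. No boundary values are prescribed, and the value function may be unbounded.

In finite dimension the reference for this problem is the paper of Lasry and Lions \cite{LL}. It treats the discounted control of a Brownian motion in a smooth bounded domain, with cost $|u|^q$. The value function is regular inside the domain and is the maximal solution of the Hamilton--Jacobi--Bellman (HJB) equation. For $q\ge2$ it is the only solution that blows up at the boundary, and its gradient gives the optimal feedback. For $q<2$ it stays bounded. The viscosity approach to state constraints goes back to Soner \cite{So}; see Katsoulakis \cite{Ka} for second order equations, and Cannarsa, Gozzi and Soner \cite{CGS} for deterministic problems in Hilbert spaces.

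Much less is known for stochastic systems in infinite dimension. Calvia, Cappa, Gozzi and Priola \cite{CCGP} observe that, apart from explicit examples, differentiability of the value function had not been obtained for either kind of problem. They prove it for the exit time problem on a half-space whose normal is an eigenvector of the drift and of the covariance, and they indicate state constraints as a direction for further work. Their motivation comes from spatial growth models. There the natural constraint is pointwise positivity of the solution of a heat equation, and the half-space is a tractable substitute for it \cite{CFG,GL}, which is not always equivalent \cite{Ri}. The positive cone has empty interior in $L^2$, so it is not accessible to a theory on open subsets of a Hilbert space.

The closest result that we know of is due to Fuhrman \cite{Fu}. When the cost is exactly quadratic and the control enters through the diffusion coefficient, he solves some constrained problems in Hilbert spaces and identifies optimal trajectories with conditioned processes. De Angelis and Ekstr\"om \cite{DE} study the HJB equation under the same structure in finite dimension. This structure makes the problem linear after a logarithmic transformation. It is lost when $q\neq2$. It is also lost when the cost is $|u|^2$ and the noise has trace class covariance in infinite dimension, since the controlled and the uncontrolled laws can then be mutually singular.

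The purpose of this paper is to obtain a theory of Lasry--Lions type in infinite dimension, on a finite horizon, without that structure.

\subsection{Methodology and main results}
We minimize $\E[\int_t^T\ell(s,X,u)\dd s+\phi(X(T))]$ subject to
\[
\mathrm dX=(AX+u)\dd s+\sqrt Q\dd W,\qquad X(t)=x,\qquad X(s)\in K\ \text{ for all }s\in[t,T].
\]
Here $K$ is a closed subset of a Hilbert space $H$ and $u$ takes arbitrary values in $H$. The cost $\ell$ is strictly convex and of order $|u|^q$ in $u$, and the data are bounded and Lipschitz in the other variables. The covariance $Q$ is injective. As in \cite{CCGP}, the Ornstein--Uhlenbeck semigroup satisfies a gradient estimate of order $t^{-\delta}$ with $\delta<1$. The interior $O$ of $K$ is taken in a Banach space $E\subset H$ which carries the trajectories and satisfies $\|e^{tA}\|_{\mathcal L(H,E)}\le Ct^{-\theta}$, and we assume $q>1/(1-\theta)$. One may take $E=H$ and $\theta=0$. The precise assumptions are Hypotheses \ref{h:lin} and \ref{h:cost}. Under them we prove the following.

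\begin{enumerate}[(1)]
\item \emph{Arbitrary closed $K$} (Theorem \ref{t:reg}). The value function $V$ is finite in $O$, has a continuous gradient with values in $H$, and solves the HJB equation in a local mild sense. An optimal control exists in the weak formulation. Every optimal control is given by the feedback law at almost all times at which the state is in $O$.
\item \emph{Convex $K$} (Theorem \ref{t:max}). $V$ is the largest local mild solution, with no growth or boundary condition imposed on its competitors. The feedback law holds at almost every time.
\item \emph{Convex $K$ and $q>1/(1-\delta)$} (Theorem \ref{t:expl}). Admissible trajectories starting in $O$ stay in $O$. The function $V$ is the only solution bounded below which is explosive in the sense of Definition \ref{d:expl}, and the feedback law is necessary and sufficient for optimality.
\end{enumerate}
The exponent $1/(1-\delta)$ equals $2$ in finite dimension and exceeds $2$ when $\delta>1/2$. For each $\delta\in(1/2,1)$, explosive solutions can fail to exist at any smaller $q$ (Proposition \ref{p:sharp}). We do not treat explosion at the critical value.

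The proofs rest on three tools. The first is an adapted control which confines the stochastic convolution, with probability one, to a small deterministic compact set (Lemma \ref{l:cancel}). It shows that $V$ is finite, and it bounds every solution from above. The second is an interior gradient estimate for penalized problems (Lemma \ref{l:lip}), which uses no cut-off function. The third compares the probabilities that the controlled and the uncontrolled process stay in a given set (Proposition \ref{p:surv}). Its constant does not depend on the set, and it takes the place of the Girsanov theorem.

Several ingredients come from earlier work. Steering a perturbation to zero before the process leaves a domain is an idea of Thalmaier and Wang \cite{TW}. The telescoping sums are in the spirit of the interior regularity theory of Da Prato, Goldys and Zabczyk \cite{DGZ} and Talarczyk \cite{Ta} for linear equations. The compactness method is that of G\k{a}tarek and Go\l dys \cite{GG}. Dynkin formulas for mild solutions on the whole space are studied by Federico and Gozzi \cite{FG}. Penalization is combined with smoothing by Bolli and Ferrari \cite{BF} in optimal stopping.

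\subsection{Plan of the paper}
\begin{itemize}
\item Section \ref{s:prel} sets up the problem, defines local mild solutions, and proves the Dynkin formula and the confinement lemma.
\item Section \ref{s:reg} deals with arbitrary closed constraints.
\item Section \ref{s:max} proves maximality for convex constraints.
\item Section \ref{s:expl} deals with explosion, uniqueness and the critical exponent.
\item Section \ref{s:heat} applies the results to the stochastic heat equation.
\end{itemize}

\section{Preliminaries}\label{s:prel}

\subsection{Notation and basic spaces}
Fix $T>0$. Let $H$ be a real separable Hilbert space with inner product $\langle\cdot,\cdot\rangle$ and norm $|\cdot|$. Let $E$ be a separable Banach space with norm $\|\cdot\|$, continuously and densely embedded in $H$. Borel subsets of $E$ are Borel in $H$. Balls $B(x,r)$, distances and topological notions refer to $E$ unless we say otherwise. We write $\|u\|_q$ for the norm of $L^q(t,T;H)$ and $\E_s$ for $\E[\,\cdot\mid\cF_s]$. The constant $C$ may change from line to line.

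\subsection{The linear problem}
The next hypothesis is in force throughout.

\begin{hypothesis}\label{h:lin}
There are $\theta\in[0,1)$, $\alpha\in(0,1/2)$ and $\delta\in[1/2,1)$ with the following properties.
\begin{enumerate}[(i)]
\item $A$ generates a $C_0$-semigroup on $H$ which restricts to a $C_0$-semigroup on $E$. For $t\in(0,T]$ we have $e^{tA}H\subset E$ and $\|e^{tA}\|_{\mathcal L(H,E)}\le Ct^{-\theta}$.
\item $Q\in\mathcal L(H)$ is self-adjoint, nonnegative and injective. The operator $\int_0^Ts^{-2\alpha}e^{sA}Qe^{sA^*}\dd s$ is the covariance of a centered Gaussian measure on $H$ which gives full mass to $E$.
\item Set $Q_t=\int_0^te^{sA}Qe^{sA^*}\dd s$. For $t\in(0,T]$ we have $\im e^{tA}\subset\im Q_t^{1/2}$ and $\|Q_t^{-1/2}e^{tA}\|_{\mathcal L(H)}\le Ct^{-\delta}$.
\end{enumerate}
\end{hypothesis}

With $E=H$ and $\theta=0$ this includes the setting of \cite{CCGP}, whose eigenvector and commutation conditions are not needed here. We choose an equivalent norm in $E$ such that $\|e^{tA}\|_{\mathcal L(E)}\le e^{\omega t}$ for some $\omega\ge0$. The generator in $E$ is denoted by $A_E$. By (ii) and (iii), $e^{tA}$ is Hilbert--Schmidt on $H$ for $t>0$. Hence it is compact from $H$ to $E$.

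Let $W$ be a cylindrical Wiener process on $H$, on a filtered probability space satisfying the usual conditions. The Ornstein--Uhlenbeck process starting from $x$ at time $t$ is
\[
Z^{t,x}(s)=e^{(s-t)A}x+W_A(s),\qquad W_A(s)=\int_t^se^{(s-r)A}\sqrt Q\dd W(r).
\]
The factorization formula \cite[Chapter 5]{DZ1} reads
\begin{equation}\label{e:fact}
W_A(s)=\int_t^s(s-r)^{\alpha-1}e^{(s-r)A}U(r)\dd r,
\end{equation}
where $U(r)=\frac{\sin\pi\alpha}{\pi}\int_t^r(r-r')^{-\alpha}e^{(r-r')A}\sqrt Q\dd W(r')$. The covariance of $U(r)$ is dominated by the one in (ii). So $U$ has a progressively measurable version with values in $E$, and $\sup_r\E\|U(r)\|^k<\infty$ for all $k$. In particular $W_A$ is continuous in $E$.

Put $R_r\psi(x)=\E\psi(Z^{0,x}(r))$ for bounded Borel $\psi$ on $H$. We use the following consequences of (iii) and the Cameron--Martin formula \cite[Chapter 6]{DZ2}. For fixed $r>0$ the laws of $Z^{0,x}(r)$, $x\in H$, are equivalent. The function $R_r\psi$ is smooth on $H$, and $DR_r\psi(x)$ is continuous in $(r,x)$ for $r>0$. The derivatives of order $k=1,2$ in unit directions are expectations of $\psi(Z^{0,x}(r))$ times Gaussian polynomials of degree $k$ with $L^2$ norm at most $Cr^{-k\delta}$. By H\"older's inequality,
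\begin{equation}\label{e:grad}
|D^kR_r\psi(x)|\le C_p\,r^{-k\delta}\bigl(R_r|\psi|^p(x)\bigr)^{1/p},\qquad k=1,2,\quad p>1,\quad r\in(0,T].
\end{equation}

\subsection{The control problem}
The following hypothesis is also in force throughout.

\begin{hypothesis}\label{h:cost}
Let $q>1/(1-\theta)$ and $m=q/(q-1)$, so that $m\theta<1$.
\begin{enumerate}[(i)]
\item $\ell\colon[0,T]\times H\times H\to\R$ is strictly convex in its last argument, and
\begin{gather*}
C^{-1}|u|^q\le\ell(t,x,u)\le C(1+|u|^q),\\
|\ell(t,x,u)-\ell(s,y,u)|\le C(1+|u|^q)(|t-s|+|x-y|).
\end{gather*}
\item $\phi\colon H\to[0,\infty)$ is bounded and Lipschitz.
\item $K$ is closed in $H$, and the interior $O$ of $K\cap E$ in $E$ is not empty.
\end{enumerate}
\end{hypothesis}

Convexity and the growth bound give
\begin{equation}\label{e:ellu}
|\ell(t,x,u)-\ell(t,x,u')|\le C(1+|u|+|u'|)^{q-1}|u-u'|.
\end{equation}
For $u\in L^q(t,T;H)$ put $\Gamma u(s)=\int_t^se^{(s-r)A}u(r)\dd r$. H\"older's inequality gives
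\begin{equation}\label{e:Gamma}
\|\Gamma u(s')-e^{(s'-s)A}\Gamma u(s)\|\le C(s'-s)^{1/m-\theta}\Bigl(\int_s^{s'}|u|^q\dd r\Bigr)^{1/q},\qquad s\le s'.
\end{equation}
By \eqref{e:Gamma}, the compactness of $e^{rA}$ and the Arzel\`a--Ascoli theorem, $\Gamma$ is compact from $L^q(t,T;H)$ to $C([t,T];E)$. It is injective, because
\begin{equation}\label{e:inv}
\int_t^s\langle u,y\rangle\dd r=\langle\Gamma u(s),y\rangle-\int_t^s\langle\Gamma u,A^*y\rangle\dd r,\qquad y\in D(A^*).
\end{equation}

We use the weak formulation. A \emph{control} consists of a filtered probability space with a Wiener process $W$ as above, together with a progressively measurable $H$-valued process $u$ such that $\E\|u\|_q^q<\infty$. Its trajectory from $x\in E$ is $X=Z^{t,x}+\Gamma u$, which is continuous in $E$. For deterministic $\bar u$ we call $e^{(\cdot-t)A}x+\Gamma\bar u$ a \emph{noiseless trajectory}. A control is \emph{admissible} if a.s.\ $X(s)\in K$ for all $s\in[t,T]$. We set
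\[
J(t,x,u)=\E\Bigl[\int_t^T\ell(s,X(s),u(s))\dd s+\phi(X(T))\Bigr],\qquad V(t,x)=\inf_{u\text{ admissible}}J(t,x,u).
\]
A control is \emph{optimal} if it is admissible and attains the infimum.

\begin{remark}
A bounded Lipschitz drift $b(s,X)$ can be added to the state equation. It is enough to replace $\ell(s,x,u)$ by $\ell(s,x,u-b(s,x))$ plus a constant.
\end{remark}

The Hamiltonian and the corresponding gap are
\[
F(t,x,p)=\inf_{u\in H}\{\langle p,u\rangle+\ell(t,x,u)\},\qquad G(t,x,p,u)=\langle p,u\rangle+\ell(t,x,u)-F(t,x,p)\ge0 .
\]
The infimum is attained at a unique point $\Phi(t,x,p)$, and $|\Phi(t,x,p)|\le C(1+|p|^{m-1})$. Hence $F$ and $G$ are bounded and Lipschitz on sets where $p$ and $u$ are bounded. By uniqueness of the minimizer, $\Phi$ is continuous into the weak topology of $H$, and so it is Borel. The HJB equation is
\begin{equation}\label{e:HJB}
v_t+\tfrac12\Tr[QD^2v]+\langle x,A^*Dv\rangle+F(t,x,Dv)=0,\qquad v(T,\cdot)=\phi.
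\end{equation}

\subsection{Local mild solutions and the Dynkin formula}
Solutions may be unbounded, so we require the integral form of \eqref{e:HJB} only on sets where it makes sense.

\begin{definition}\label{d:mild}
Let $\cO\subset E$ be open. A function $v\colon[0,T]\times\cO\to\R$ is a \emph{local mild solution} of \eqref{e:HJB} on $\cO$ if the following conditions hold.
\begin{enumerate}[(i)]
\item $v$ is continuous and $v(T,\cdot)=\phi$.
\item For $t<T$, $v(t,\cdot)$ is Fr\'echet differentiable in $E$ with derivative $h\mapsto\langle Dv(t,x),h\rangle$, where $Dv\colon[0,T)\times\cO\to H$ is continuous.
\item Let $\cV$ be open in $[0,T]\times E$, with $\overline\cV\subset[0,T)\times\cO$ and with $v$, $Dv$ bounded on $\cV$. Let $(t,x)\in\cV$, $Z=Z^{t,x}$, and let $\sigma$ be the exit time of $(s,Z(s))$ from $\cV$. Then
\[
v(t,x)=\E\Bigl[v(\sigma,Z(\sigma))+\int_t^\sigma F(s,Z(s),Dv(s,Z(s)))\dd s\Bigr].
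\]
\end{enumerate}
\end{definition}

By the Markov property, (iii) says that $v(s,Z(s))+\int_t^sF\dd r$, stopped at $\sigma$, is a bounded martingale. Along a controlled trajectory we abbreviate $\ell(s,X(s),u(s))$ to $\ell$ and $G(s,X(s),Dv(s,X(s)),u(s))$ to $G^v$. We denote by $\tau$ the exit time of $X$ from $\cO$, with $\tau=\infty$ if $X$ stays in $\cO$ on $[t,T]$.

\begin{lemma}\label{l:dynkin}
Let $v$ be a local mild solution on $\cO$ and $(t,x)\in[0,T)\times\cO$. Let $u$ be progressively measurable with $\|u\|_q<\infty$ a.s. There are stopping times $\rho_j<\tau\wedge T$, increasing to $\tau\wedge T$, such that
\[
v(s,X(s))+\int_t^s(\ell-G^v)\dd r,
\]
stopped at $\rho_j$, is a bounded martingale.
\end{lemma}

\begin{proof}
Let $\mathcal W_j\subset[0,T)\times\cO$ be the set where $|v|+|Dv|<j$. Let $\cV_j$ consist of the points at distance greater than $1/j$ from $([0,T]\times E)\setminus\mathcal W_j$. These sets are allowed in Definition \ref{d:mild}(iii), and they increase to $[0,T)\times\cO$. Let $\rho_j$ be the first time at which $(s,X(s))\notin\cV_j$ or $\int_t^s|u|^q\dd r\ge j$. Then $\rho_j<\tau\wedge T$ and $\rho_j\uparrow\tau\wedge T$. Fix $j$ with $(t,x)\in\cV_j$, and a stopping time $\sigma\le\rho_j$.

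Take a grid $(s_i)$ of $[t,T]$ with mesh $\Delta$. On $[s_i,s_{i+1})$ let $X^\Delta$ be the Ornstein--Uhlenbeck process starting from $X(s_i)$ at time $s_i$. It jumps at $s_{i+1}$ by $\int_{s_i}^{s_{i+1}}e^{(s_{i+1}-r)A}u(r)\dd r$. By \eqref{e:Gamma}, up to time $\sigma$ both $\|X^\Delta-X\|$ and the jumps are bounded by $Cj^{1/q}\Delta^{1/m-\theta}$. So, for small $\Delta$, the graph of $X^\Delta$ on $[t,\sigma]$ lies in $\cV_{2j}$, together with the jump segments. Optional stopping on each grid interval gives
\begin{multline*}
\E v(\sigma,X^\Delta(\sigma))=v(t,x)-\E\int_t^\sigma F(r,X^\Delta,Dv(r,X^\Delta))\dd r\\
+\E\sum_{s_{i+1}\le\sigma}\int_{s_i}^{s_{i+1}}\langle p_i,e^{(s_{i+1}-r)A}u(r)\rangle\dd r,
\end{multline*}
where $p_i$ is the mean of $Dv(s_{i+1},\cdot)$ over the jump segment. Let $\Delta\to0$. Continuity of $v$ and $Dv$ and dominated convergence give
\[
\E v(\sigma,X(\sigma))=v(t,x)+\E\int_t^\sigma\bigl(\langle Dv,u\rangle-F\bigr)\dd r .
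\]
The integrand equals $G^v-\ell$, and $\sigma\le\rho_j$ was arbitrary.
\end{proof}

\begin{lemma}\label{l:duhamel}
Let $u$ be a control, $x\in E$ and $t\le s<b\le T$, and suppose that $\E\int_s^b(b-r)^{-\delta}|u(r)|\dd r<\infty$. For every bounded Borel $\psi$ on $H$,
\[
\E_s\psi(X(b))=R_{b-s}\psi(X(s))+\E_s\int_s^b\langle DR_{b-r}\psi(X(r)),u(r)\rangle\dd r .
\]
\end{lemma}

\begin{proof}
For Lipschitz $\psi$, the proof of Lemma \ref{l:dynkin} applies to $R_{b-r}\psi$ with $F=0$, $\cO=E$ and horizon $b$. By \eqref{e:grad} we can let $j\to\infty$. Again by \eqref{e:grad}, both sides are stable under bounded pointwise convergence of $\psi$. The monotone class theorem completes the proof.
\end{proof}

\begin{lemma}\label{l:eps}
Let $v$ be a local mild solution on $\cO$ which is bounded below, and let $(t,x)\in[0,T)\times\cO$. For every $\eps>0$ there is a control with $G^v\le\eps$ a.e.\ on $[t,\tau\wedge T)$. Any control with this property, for some $\eps\ge0$, satisfies
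\begin{equation}\label{e:eps}
\E\Bigl[\int_t^{\tau\wedge T}\ell\dd s+\liminf_{j\to\infty}v(\rho_j,X(\rho_j))\Bigr]\le v(t,x)+\eps T .
\end{equation}
\end{lemma}

\begin{proof}
Inequality \eqref{e:eps} follows from Lemma \ref{l:dynkin} and Fatou's lemma. To construct the control, put $\sigma_0=t$. If $\sigma_i<\tau\wedge T$, use from time $\sigma_i$ the constant value
\[
a_i=\Phi\bigl(\sigma_i,X(\sigma_i),Dv(\sigma_i,X(\sigma_i))\bigr),
\]
until the first time $\sigma_{i+1}$ at which $G^v=\eps$ or $\tau\wedge T$ is reached. Otherwise put $\sigma_{i+1}=\sigma_i$. The process so defined on $[t,\sigma_i)$, extended by zero, has bounded paths. Lemma \ref{l:dynkin} therefore gives
\[
\E\int_t^{\sigma_i}\ell\dd s\le v(t,x)-\inf v+\eps T .
\]
Hence, setting $u=0$ after $\zeta=\lim\sigma_i$, we obtain a control. On $\{\zeta<\tau\wedge T\}$ the points $(\sigma_i,X(\sigma_i))$ converge in $[0,T)\times\cO$. The gradients at these points then converge, and the $a_i$ are bounded. This is impossible, because $G$ is Lipschitz for bounded $p$ and $u$, while the gap for $a_i$ goes from $0$ to $\eps$ on $[\sigma_i,\sigma_{i+1}]$. So $\zeta=\tau\wedge T$.
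\end{proof}

Lemmas \ref{l:dynkin} and \ref{l:eps} hold with the same proofs if the controls, and the infimum defining $F$, are restricted to a closed ball of $H$ centered at $0$.

\subsection{Confinement of the noise}\label{ss:conf}

\begin{lemma}\label{l:cancel}
For every $\eps>0$ there are a compact set $\cC_\eps\subset B(0,\eps)$ and a constant $C_\eps$ with the following property. For every $t$ and $W$ there is a control $w^\eps$, adapted to $W$, such that $\E\|w^\eps\|_q^q\le C_\eps$ and, almost surely,
\[
W_A(s)+\Gamma w^\eps(s)\in\cC_\eps\qquad\text{for all }s\in[t,T].
\]
\end{lemma}

\begin{proof}
We smooth the kernel in \eqref{e:fact} on a scale which depends on $\|U(r)\|$. For $h>0$ put $k_h(s)=\min\{s^{\alpha-1},h^{\alpha-2}s\}$. Then
\[
k_h(0)=0,\qquad|k_h'|\le h^{\alpha-2},\qquad 0\le s^{\alpha-1}-k_h(s)\le h^{\alpha/2}s^{\alpha/2-1}.
\]
For $\eps'>0$ let $h(r)=\bigl(\eps'/(1+\|U(r)\|)\bigr)^{2/\alpha}$ and
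\[
w^\eps(s)=-\int_t^sk_{h(r)}'(s-r)\,e^{(s-r)A}U(r)\dd r .
\]
This process is progressively measurable, and it has bounded moments of all orders because $U$ does. Fubini's theorem gives $\Gamma w^\eps(s)=-\int_t^sk_{h(r)}(s-r)e^{(s-r)A}U(r)\dd r$. By \eqref{e:fact}, $W_A(s)+\Gamma w^\eps(s)$ belongs to the set
\[
\Bigl\{\int_0^Tr^{\alpha/2-1}e^{rA}g(r)\dd r\ :\ g\colon[0,T]\to E\text{ measurable},\ \sup\|g\|\le\eps'\Bigr\}.
\]
This set lies in $B(0,\eps/2)$ if $\eps'$ is small. It is totally bounded, since the integral over $[0,a]$ is $O(a^{\alpha/2})$ and the remaining part is the image of a bounded vector under the compact operator $e^{aA}$. Let $\cC_\eps$ be its closure.
\end{proof}

Local estimates will be made on balls $B_k=B(x_0,k\eta)$, $0<k\le7$, where $x_0\in D(A_E)$ and $B_7\subset O$. Since $D(A_E)$ is dense, every point of $O$ lies in $B_1$ for some such $x_0$ and $\eta$. Constants in local estimates may depend on $x_0$ and $\eta$.

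For $x\in B_5$, the path $\bar X(s)=x_0+e^{(s-t)(A-\omega)}(x-x_0)$ stays in $B_5$. It is the noiseless trajectory of the bounded control $\bar u=-Ax_0-\omega(\bar X-x_0)$. The trajectory of the control
\begin{equation}\label{e:safe}
u^\circ=\bar u+w^\eta
\end{equation}
therefore stays in $B_6$. It follows that
\begin{equation}\label{e:Vbound}
0\le V\le C\qquad\text{on }[0,T]\times B_5.
\end{equation}
Finally, let $\gamma=\min\{\alpha/2,1/m-\theta\}$. From \eqref{e:fact}, \eqref{e:Gamma} and $\|e^{rA}x_0-x_0\|\le Cr$ we get, for $x\in B_5$ and any control,
\begin{equation}\label{e:disp}
\sup_{t\le s\le(t+r)\wedge T}\|X(s)-x_0\|\le\|x-x_0\|+Cr^\gamma\bigl(1+\|U\|_{L^{2/\alpha}(t,T;E)}+\|u\|_q\bigr).
\end{equation}

\section{Mild solutions of HJB equations with state constraints}\label{s:reg}

In this section $K$ is an arbitrary closed set with $O\ne\emptyset$.

\begin{theorem}\label{t:reg}
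Assume Hypotheses \ref{h:lin} and \ref{h:cost}.
\begin{enumerate}[(i)]
\item $V$ is finite on $[0,T]\times O$ and is a local mild solution of \eqref{e:HJB} on $O$. If $0<\mu<1/\delta-1$, each point of $[0,T)\times O$ has a neighborhood on which $|DV(t,x)-DV(t,y)|\le C|x-y|^\mu$.
\item For every $(t,x)\in[0,T)\times O$ there is an optimal control.
\item Every such optimal control satisfies, almost surely,
\begin{equation}\label{e:fb}
u(s)=\Phi\bigl(s,X(s),DV(s,X(s))\bigr)
\end{equation}
for almost every $s$ such that $X(s)\in O$.
\end{enumerate}
\end{theorem}

We penalize the constraint. Let $d_K(x)=1\wedge\inf_{y\in K}|x-y|$ and $\ell_n=\ell+nd_K$, and let $J_n$ be the corresponding cost. The Hamiltonian becomes $F+nd_K$, while $\Phi$ and $G$ do not change.

\begin{lemma}\label{l:pen}
Let $v_n(t,x)$ be the infimum of $J_n(t,x,u)$ over all controls. Then $v_n$ is a local mild solution on $E$ for the Hamiltonian $F+nd_K$, and $v_n$ and $Dv_n$ are bounded. For every control and every stopping time $\sigma$ with values in $[t,T]$,
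\begin{equation}\label{e:fund}
v_n(t,x)=\E\Bigl[v_n(\sigma,X(\sigma))+\int_t^\sigma(\ell_n-G^{v_n})\dd s\Bigr].
\end{equation}
\end{lemma}

\begin{proof}
Let $F_n^L$ be the Hamiltonian of $\ell_n$ with the infimum restricted to $|u|\le L$. It is Lipschitz, and it is bounded for $p=0$. For such Hamiltonians, the theory on the whole space \cite[Chapter 4]{FGS} provides $v\in C_b([0,T]\times H)$ such that $(T-t)^\delta Dv$ is bounded and continuous on $[0,T)\times H$ and
\[
v(t,\cdot)=R_{T-t}\phi+\int_t^TR_{s-t}\bigl[F_n^L(s,\cdot,Dv(s,\cdot))\bigr]\dd s .
\]
By the Markov property, $v$ is a local mild solution on $E$. As $v$ is bounded, we can let $j\to\infty$ in Lemma \ref{l:dynkin}. This gives the analogue of \eqref{e:fund} for controls with $|u|\le L$. Together with Lemma \ref{l:eps}, it shows that $v$ is the infimum of $J_n$ over these controls.

By comparison with $u=0$, only controls with $\E\|u\|_q^q\le C_n$ matter, where $C_n$ does not depend on $L$. For a fixed control, replacing $x$ by $x+h$ adds $e^{(s-t)A}h$ to the trajectory. So Hypothesis \ref{h:cost} gives $|Dv|\le C_n'$, again independently of $L$. By the bound on $\Phi$, for large $L$ we have $F_n^L(t,x,Dv)=F(t,x,Dv)+nd_K(x)$. We can then apply Lemmas \ref{l:dynkin} and \ref{l:eps} with unrestricted controls, and we obtain $v=v_n$ and \eqref{e:fund}.
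\end{proof}

Clearly $0\le v_n\le v_{n+1}\le V$. In the next two lemmas the constants do not depend on $n$.

\begin{lemma}\label{l:lip}
We have $|Dv_n|\le C$ on $[0,T)\times B_4$.
\end{lemma}

\begin{proof}
For $j\ge0$ put $k_j=5-2^{-j}$, and let $N_j$ be the supremum of $|Dv_n|$ on $[0,T)\times B_{k_j}$. Fix $(t,x)$ in this set and $r,\eps\in(0,1]$. Choose a control with $J_n(t,x,u)\le v_n(t,x)+\eps$. By \eqref{e:Vbound} and \eqref{e:fund},
\[
\E\|u\|_q^q\le C,\qquad\E\int_t^TG^{v_n}\dd s\le\eps .
\]
Let $\sigma'$ be the exit time of $X$ from $B_{(k_j+k_{j+1})/2}$, and put $\sigma=\sigma'\wedge(t+r)\wedge T$. By \eqref{e:disp} and Markov's inequality,
\begin{equation}\label{e:early}
\bP\bigl(\sigma<(t+r)\wedge T\bigr)\le C(2^jr^\gamma)^q .
\end{equation}

For $h\in E$, start from $x+h$ and use the control $u'(s)=u(s)-r^{-1}e^{(s-t)A}h$. Its trajectory is
\[
X'(s)=X(s)+\Bigl(1-\frac{s-t}r\Bigr)e^{(s-t)A}h .
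\]
Let $\|h\|$ be so small, depending only on $j$ and $r$, that $|h|\le r$ and $X'$ stays in $B_{k_{j+1}}$ on $[t,\sigma]$. The penalty then vanishes along both trajectories up to time $\sigma$. Applying \eqref{e:fund} to both controls, we find
\begin{multline*}
v_n(t,x+h)-v_n(t,x)\le\eps+\E\int_t^\sigma\bigl[\ell(s,X',u')-\ell(s,X,u)\bigr]\dd s\\
+\E\bigl[v_n(\sigma,X'(\sigma))-v_n(\sigma,X(\sigma))\bigr].
\end{multline*}
By Hypothesis \ref{h:cost} and \eqref{e:ellu}, the integrand is at most $C(1+|u|^q)|h|/r$. The last difference is zero if $\sigma=t+r$, is at most $C|h|$ if $\sigma=T$, and is at most $CN_{j+1}|h|$ otherwise. Use \eqref{e:early}, let $\eps\to0$, and then let $h\to0$. Since $E$ is dense in $H$, we get
\[
N_j\le C_1r^{-1}+C_1(2^jr^\gamma)^qN_{j+1},
\]
with $C_1$ independent of $j$, $r$ and $n$. Fix $c\in(0,1]$ with $C_1c^q\le2^{-1-1/\gamma}$ and take $r=(c2^{-j})^{1/\gamma}$. Then
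\[
2^{-j/\gamma}N_j\le C_1c^{-1/\gamma}+\tfrac12\,2^{-(j+1)/\gamma}N_{j+1}.
\]
For fixed $n$ the sequence $(N_j)$ is bounded, by Lemma \ref{l:pen}. Taking the supremum over $j$ gives $N_0\le2C_1c^{-1/\gamma}$.
\end{proof}

For $r>0$ and $t+r\le T$, define $v_n^r(t,\cdot)=R_r[\ind_{B_4}v_n(t+r,\cdot)]$.

\begin{lemma}\label{l:smooth}
Let $0<\mu<1/\delta-1$. For $t+r\le T$ and $x,y\in B_2$,
\begin{equation}\label{e:approx}
|Dv_n(t,x)-Dv_n^r(t,x)|\le Cr^{1-\delta},\qquad|Dv_n(t,x)-Dv_n(t,y)|\le C_{r,\mu}|x-y|^\mu .
\end{equation}
\end{lemma}

\begin{proof}
All moments of $U$ are finite. Hence, by \eqref{e:disp}, for $k=2,3$ and $x\in B_k$ the process $Z^{t,x}$ leaves $B_{k+1}$ by time $t+r$ with probability at most $Cr^2$. Apply \eqref{e:fund} with $u=0$, stopping at time $t+r$ or on leaving $B_4$. The integrand is bounded by Lemma \ref{l:lip}. With \eqref{e:Vbound} we obtain
\begin{equation}\label{e:vr}
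|v_n(t,x)-v_n^r(t,x)|\le Cr,\qquad x\in B_3 .
\end{equation}
If $t+2r\le T$, then $v_n^r(t,\cdot)-v_n^{2r}(t,\cdot)=R_r\psi$, where $\psi=\ind_{B_4}v_n(t+r,\cdot)-v_n^r(t+r,\cdot)$. We have $|\psi|\le C$ everywhere, and $|\psi|\le Cr$ on $B_3$ by \eqref{e:vr}. Therefore $R_r\psi^2\le Cr^2$ on $B_2$, and \eqref{e:grad} gives
\[
|D^k(v_n^r-v_n^{2r})(t,x)|\le Cr^{1-k\delta},\qquad x\in B_2,\quad k=1,2 .
\]
Since $B_2$ is convex, the $\mu$-H\"older seminorm of $D(v_n^r-v_n^{2r})(t,\cdot)$ on $B_2$, for the norm of $H$, is at most $Cr^{1-\delta-\mu\delta}$. Both $1-\delta$ and $1-\delta-\mu\delta$ are positive. Summing over $r/2,r/4,\dots$, and identifying the limit by \eqref{e:vr}, we get \eqref{e:approx}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:reg}]
Put $v=\sup_nv_n\le V$. By \eqref{e:Vbound} it is finite on $[0,T]\times O$.

\emph{Step 1: $v$ is a local mild solution.} By Lemma \ref{l:lip}, the functions $v_n(t,\cdot)$ are uniformly Lipschitz on $B_4$. Combining this with \eqref{e:vr}, we get for $x\in B_3$
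\[
|v_n(t,x)-v_n(t+r,x)|\le Cr+C\,\E|Z^{0,x}(r)-x| .
\]
So $v$ is continuous on $[0,T]\times O$, and $v(T,\cdot)=\phi$.

Define $v^r$ in the same way as $v_n^r$. By \eqref{e:grad} and dominated convergence, $Dv^r$ is continuous and $Dv_n^r\to Dv^r$ pointwise. By \eqref{e:approx}, $Dv_n$ converges pointwise on $[0,T)\times B_2$. Its limit is within $Cr^{1-\delta}$ of $Dv^r$ for every small $r$, and is therefore continuous. Integrating along segments, we see that this limit is $Dv$. The H\"older bound in \eqref{e:approx} passes to the limit.

Let $\cV$ and $\sigma$ be as in Definition \ref{d:mild}(iii). Let $\cV^k$ be the interior of the subset of $\cV$ where $\sup_n(v_n+|Dv_n|)\le k$. These sets increase to $\cV$, so their exit times $\sigma_k$ increase to $\sigma$. Write \eqref{e:fund} for $u=0$ and $\sigma_k$. Let $n\to\infty$ and then $k\to\infty$, using bounded convergence each time. This gives the required identity.

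\emph{Step 2: $v=V$, and an optimal control exists.} Fix $(t,x)\in[0,T)\times O$. Choose controls $u_n$, with Wiener processes $W_n$ and Ornstein--Uhlenbeck processes $Z_n$, such that $J_n(t,x,u_n)\le v_n(t,x)+1/n$. Then $\E\|u_n\|_q^q$ is bounded. View $W_n$ as a sequence of real Brownian motions. Since $\Gamma$ is compact, the laws of $(W_n,Z_n,\Gamma u_n)$ are tight on $C([t,T];\R^\N)\times C([t,T];E)^2$. Let $(W,Z,Y)$ be the limit in law of a subsequence.

On $C([t,T];E)^2$ define
\[
\mathcal J(z,y)=\int_t^T\ell(s,z+y,\Gamma^{-1}y)\dd s+\phi(z(T)+y(T)),
\]
with $\mathcal J=\infty$ if $y\notin\im\Gamma$. This functional is lower semicontinuous. Indeed, along a convergent sequence on which it is bounded, the controls converge weakly in $L^q$. The Lipschitz bound on $\ell$ lets us freeze the state at its limit, and convexity in $u$ does the rest. Consequently
\[
\E\mathcal J(Z,Y)\le v(t,x),\qquad\E\int_t^Td_K(Z+Y)\dd s=0,
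\]
the second relation because the corresponding quantity for $u_n$ is $O(1/n)$.

Independence of the increments of $W_n$ from the past passes to the limit. So $W$ is a Wiener process for the usual augmentation of the filtration of $(W,Z,Y)$. The law of $(W_n,Z_n)$ does not depend on $n$, so $Z$ is the process $Z^{t,x}$ driven by $W$. By \eqref{e:inv}, $u=\Gamma^{-1}Y$ has a progressively measurable version. The continuous path $Z+Y$ lies in the closed set $K$ at almost all times, hence at all times. Thus $u$ is admissible and $J(t,x,u)\le v(t,x)\le V(t,x)$. This proves (i) and (ii).

\emph{Step 3: the feedback law.} If $u$ is optimal, \eqref{e:fund} gives
\[
\E\int_t^TG^{v_n}\dd s=V(t,x)-v_n(t,x)\longrightarrow0 .
\]
Since $Dv_n\to DV$ on $[0,T)\times O$, Fatou's lemma yields $\E\int_t^T\ind_O(X)\,G^V\dd s=0$. This is (iii).
\end{proof}

\section{Maximal solutions of HJB equations}\label{s:max}

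From now on $\tau$ is the exit time from $O$. For $B\subset E$ open or closed, and $0<r\le T$, put
\[
\pi_r^B(x)=\bP\bigl(Z^{0,x}(s)\in B\text{ for all }s\in[0,r]\bigr),\qquad\pi_r=\pi_r^O .
\]
Thus $\pi_r$ is the Dirichlet semigroup of $O$ applied to the constant $1$. It is nonincreasing in $r$, and it is lower semicontinuous in $x$ by Fatou's lemma.

\begin{lemma}\label{l:null}
If $K$ is convex and $0<r\le T$, then $\pi_r^{K\cap E}=\pi_r$ on $O$, and $R_r\ind_{K\setminus O}=0$ on $H$.
\end{lemma}

\begin{proof}
Let $\mathcal N$ be a Gaussian measure on a separable Banach space. Let $\cC$ be a closed convex set whose interior contains a point $z$ of the support of $\mathcal N$. Gaussian measures are log-concave \cite{Bo}. So $\lambda\mapsto\mathcal N(z+\lambda(\cC-z))$ is positive and log-concave on $(0,\infty)$, and hence continuous at $\lambda=1$. This means that $\mathcal N(\partial\cC)=0$.

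Let $x\in O$. By the Cameron--Martin theorem, the support of the law of $Z^{0,x}$ in $C([0,r];E)$ contains the noiseless trajectory of $\sqrt Qg$ for every bounded $g$. As $\sqrt Q$ has dense range, it contains all noiseless trajectories from $x$. By Subsection \ref{ss:conf}, one of them stays in $O$. The interior of $C([0,r];K\cap E)$ is $C([0,r];O)$, so the first claim follows. The same argument, applied to the law of $Z^{0,x}(r)$ and to $K\cap E$, gives $R_r\ind_{K\setminus O}(x)=0$. This extends to $H$ because the transition probabilities are equivalent.
\end{proof}

\begin{theorem}\label{t:max}
Assume Hypotheses \ref{h:lin} and \ref{h:cost}, and let $K$ be convex.
\begin{enumerate}[(i)]
\item Every local mild solution $v$ of \eqref{e:HJB} on $O$ satisfies $v\le V$.
\item Almost surely, an admissible trajectory starting in $O$ lies in $O$ at almost every time. In particular, optimal controls satisfy \eqref{e:fb} for almost every $s\in[t,T]$.
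\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $(t,x)\in[0,T)\times O$. Suppose that a trajectory stays in $O$ on $[t,T]$ and that the variables $v(\rho_j,X(\rho_j))^+$ are uniformly integrable. Letting $j\to\infty$ in Lemma \ref{l:dynkin}, we get
\begin{equation}\label{e:vJ}
v(t,x)\le J(t,x,u).
\end{equation}
Since $v$ is continuous, this applies whenever the trajectory stays in a deterministic compact subset of $O$.

The set $O_\eps=\{y:B(y,\eps)\subset O\}$ is closed and convex. Suppose that the noiseless trajectory $\bar X$ of $\bar u$, from a point $(s,y)$, stays in $O_\eps$. The trajectory of $\bar u+w^\eps$ then stays in $\bar X([s,T])+\cC_\eps$, which is a compact subset of $O$. By \eqref{e:vJ},
\begin{equation}\label{e:univ}
v(s,y)\le C\int_s^T|\bar u|^q\dd r+C_\eps',
\end{equation}
with constants independent of $s$, $y$ and $\bar u$.

Now let $u$ be admissible at $(t,x)$. On the same probability space take the control $u^\circ$ of \eqref{e:safe}, whose trajectory stays in $O_\eta$. For $\lambda\in(0,1)$ put $u^\lambda=(1-\lambda)u+\lambda u^\circ$. The state equation is affine and $K$ is convex, so the trajectory $X^\lambda$ stays in $O_{\lambda\eta}$.

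Fix $s\in[t,T)$ and take conditional expectations in $C([s,T];E)$ and in $L^q(s,T;H)$. Almost surely, $\E_sX^\lambda$ is the noiseless trajectory of $\E_su^\lambda$ from $(s,X^\lambda(s))$. It stays in $O_{\lambda\eta}$, because this set is closed and convex. By \eqref{e:univ} and Jensen's inequality,
\[
v(s,X^\lambda(s))\le C\,\E_s\|u^\lambda\|_q^q+C'_{\lambda\eta}.
\]
By right continuity this holds for all $s$ simultaneously. The right-hand side is a uniformly integrable martingale, so \eqref{e:vJ} applies to $u^\lambda$. Dominated convergence gives $J(t,x,u^\lambda)\to J(t,x,u)$ as $\lambda\to0$. Hence $v\le V$.

(ii) By Fubini's theorem, $\E\int_t^b(b-r)^{-\delta}|u(r)|\dd r<\infty$ for almost every $b$. For these $b$, Lemma \ref{l:duhamel} with $\psi=\ind_{K\setminus O}$ and Lemma \ref{l:null} give $\bP(X(b)\in K\setminus O)=0$.
\end{proof}

\section{Explosive solutions of HJB equations}\label{s:expl}

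In infinite dimension even hyperplanes and spheres can contain dense sets of irregular points, from which the process does not exit immediately; see \cite{DGZ} and the introduction of \cite{DL}. We therefore require blow-up only along sequences from which the uncontrolled exit time tends to zero in probability.

\begin{definition}\label{d:expl}
A function $v$ on $[0,T]\times O$ is \emph{explosive} if $v(t_n,x_n)\to+\infty$ whenever $\sup_nt_n<T$ and $\pi_r(x_n)\to0$ for every $r\in(0,T]$.
\end{definition}

For a smooth bounded domain of $\R^d$, the condition on $(x_n)$ means that $\dist(x_n,\partial O)\to0$. In that case this is the usual boundary blow-up.

\begin{theorem}\label{t:expl}
Assume Hypotheses \ref{h:lin} and \ref{h:cost}. Let $K$ be convex and $q>1/(1-\delta)$, and let $(t,x)\in[0,T)\times O$.
\begin{enumerate}[(i)]
\item Almost surely, an admissible trajectory from $(t,x)$ stays in $O$ on $[t,T]$.
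\item There is $c>0$, independent of $K$, $t$ and $x$, such that
\begin{equation}\label{e:lower}
V(t,x)\ge c\,r^{1-q(1-\delta)}\bigl(1-\pi_r(x)\bigr)^q,\qquad0<r\le T-t .
\end{equation}
\item $V$ is the unique local mild solution of \eqref{e:HJB} on $O$ which is bounded below and explosive.
\item A control is optimal at $(t,x)$ if and only if, almost surely, \eqref{e:fb} holds for almost every $s<\tau\wedge T$. In particular, such a control is admissible.
\end{enumerate}
\end{theorem}

\begin{remark}
In a smooth bounded convex domain of $\R^d$ we have $\delta=1/2$. Near the boundary, the choice $r=\dist(x,\partial O)^2$ in \eqref{e:lower} gives $V\ge c\dist(x,\partial O)^{2-q}$. This is the order of blow-up found in \cite{LL}.
\end{remark}

The condition $q>1/(1-\delta)$ is the same as $m\delta<1$. We put $\kappa=1/m-\delta$, so that $-q\kappa=1-q(1-\delta)$. The main step of the proof is the next estimate, which needs no convexity.

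\begin{proposition}\label{p:surv}
Let $m\delta<1$. There is $C$ such that, for every open or closed $B\subset E$, every $x\in E$, every control and all $t\le s<b\le T$,
\[
\Bigl|\bP\bigl(X\in B\text{ on }[s,b]\bigm|\cF_s\bigr)-\pi^B_{b-s}(X(s))\Bigr|\le C(b-s)^\kappa\Bigl(\E_s\int_s^b|u|^q\dd r\Bigr)^{1/q}.
\]
\end{proposition}

\begin{proof}
It suffices to prove the estimate when membership in $B$ is tested only at the points $s_1,\dots,s_N$ of a grid $s=s_0<s_1<\dots<s_N=b$, with $C$ independent of the grid. Refining dyadic grids then gives the result for closed sets. If $B$ is open, a continuous path stays in $B$ exactly when it stays in one of the increasing closed sets $\{y:\dist(y,E\setminus B)\ge1/j\}$, so the open case follows too.

For $r\in[s,b)$ and a path $z$, let $\nu_r(z)$ be the least $k\le N$ with $s_k>r$ and $z(s_k)\notin B$. Put $\nu_r(z)=N+1$ if there is none, and set $s_{N+1}=b$. For $y\in H$ define
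\[
w_k(r,y)=\bP\bigl(\nu_r(Z^{r,y})=k\bigr),\qquad\Lambda(r,y)=\Bigl(\sum_{k:\,s_k>r}(s_k-r)^{-m\delta}w_k(r,y)\Bigr)^{1/m},
\]
where $k$ ranges over $1,\dots,N+1$. So $\Lambda^m$ is a negative moment of the remaining lifetime.

\emph{Step 1: a gradient estimate.} We claim that, for all real numbers $g_k$,
\begin{equation}\label{e:weight}
\Bigl|\sum_kg_kDw_k(r,y)\Bigr|\le C\max_k|g_k|\;\Lambda(r,y).
\end{equation}
Assume $\max|g_k|=1$. Write $Z=Z^{r,y}$, $\nu=\nu_r(Z)$, $\Lambda=\Lambda(r,y)$ and $r_j=2^{-j}(b-r)$. Define $\nu^j$ like $\nu$, but test only the grid points $s_k\ge r+r_j$. Then
\[
g_\nu=g_{\nu^0}+\sum_{j\ge0}(g_{\nu^{j+1}}-g_{\nu^j}),
\]
and the terms vanish beyond a deterministic index. The variable $g_{\nu^0}$ depends only on $Z(b)$. By \eqref{e:grad}, the gradient of its expectation is at most $Cr_0^{-\delta}\le C\Lambda$.

The $j$-th difference depends only on the path from time $r+r_{j+1}$ onwards. By the Markov property its expectation is $R_{r_{j+1}}\psi_j(y)$, where $\psi_j(Z(r+r_{j+1}))$ is its conditional expectation at that time and $\psi_j$ does not depend on $y$. This difference vanishes unless $s_\nu-r<r_j$. Fix $p\in(1,m)$. The inequalities of Jensen and Markov give
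\[
R_{r_{j+1}}|\psi_j|^p(y)\le2^p\,\bP(s_\nu-r<r_j)\le2^p\min\{1,(r_j^\delta\Lambda)^m\}.
\]
By \eqref{e:grad}, the differences together contribute to the gradient at most
\[
C\Lambda\sum_{j\ge0}\min\bigl\{(r_j^\delta\Lambda)^{-1},(r_j^\delta\Lambda)^{m/p-1}\bigr\}\le C\Lambda,
\]
since $r_j^\delta\Lambda$ is a geometric sequence and $m/p>1$. This proves \eqref{e:weight}.

\emph{Step 2: integrability of the weight along the controlled trajectory.} Now let $\nu=\nu_s(X)$ and $\zeta=s_\nu$. Put $Y_k(r)=w_k(r,X(r))$ for $r<\zeta$, and $Y_k(r)=\ind_{\{\nu=k\}}$ for $r\ge\zeta$. For $r\in[s_{i-1},s_i)$ we have
\[
w_k(r,\cdot)=R_{s_i-r}\psi,\qquad\psi=\ind_B\,w_k(s_i,\cdot)+\ind_{H\setminus B}\ind_{\{k=i\}},
\]
with the convention $w_k(b,\cdot)=\ind_{\{k=N+1\}}$. On the event $\{\nu\ge i\}\in\cF_{s_{i-1}}$ we have $Y_k(s_i)=\psi(X(s_i))$. Since $m\delta<1$, Lemma \ref{l:duhamel} applies on every grid interval. It yields
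\begin{equation}\label{e:Yk}
\E_sY_k(r)=w_k(s,X(s))+\E_s\int_s^{r\wedge\zeta}\langle Dw_k(r',X(r')),u(r')\rangle\dd r',\qquad r\in[s,b].
\end{equation}
Let $f_k(r)=((s_k-r)^+)^{m\kappa}$, and note that $m\kappa=1-m\delta$ and $f_k(b)=0$. The sum $-\sum_kf_k'(r)Y_k(r)$ equals $m\kappa\Lambda(r,X(r))^m$ for a.e.\ $r<\zeta$, and it vanishes for $r>\zeta$. Multiply \eqref{e:Yk} by $-f_k'(r)$, integrate over $[s,b]$ and sum over $k$. With $I=\E_s\int_s^\zeta\Lambda(r,X(r))^m\dd r$, we obtain
\[
m\kappa I=\sum_kf_k(s)w_k(s,X(s))+\E_s\int_s^\zeta\Bigl\langle\sum_kf_k(r)Dw_k(r,X(r)),u(r)\Bigr\rangle\dd r .
\]
Here $I$ is finite, because $\Lambda^m\le(s_i-r)^{-m\delta}$ on $[s_{i-1},s_i)$. Put
\[
\xi=\Bigl(\E_s\int_s^b|u|^q\dd r\Bigr)^{1/q},\qquad\Theta=\xi I^{1/m},\qquad a=(b-s)^\kappa\xi .
\]
By \eqref{e:weight} and H\"older's inequality, $I\le C(b-s)^{m\kappa}(1+\Theta)$. Therefore $\Theta^m\le Ca^m(1+\Theta)$. As $m>1$, on $\{a\le1\}$ this gives first $\Theta\le C$ and then $\Theta\le Ca$.

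\emph{Step 3: conclusion.} Take $k=N+1$ and $r=b$ in \eqref{e:Yk}. By \eqref{e:weight},
\[
\bigl|\bP(\nu=N+1\mid\cF_s)-w_{N+1}(s,X(s))\bigr|\le C\Theta\le Ca\qquad\text{on }\{a\le1\}.
\]
On $\{a>1\}$ the left-hand side is at most $1<a$.
\end{proof}

The next lemma shows that a controlled trajectory can approach the boundary only along sequences as in Definition \ref{d:expl}. Given a control, let $\xi^*$ be the supremum over $s\in[t,T]$ of a c\`adl\`ag version of $(\E_s\|u\|_q^q)^{1/q}$. It is a.s.\ finite.

\begin{lemma}\label{l:approach}
Let $m\delta<1$ and $x\in O$. For every control, almost surely on $\{\tau<T\}$,
\[
\lim_{s\uparrow\tau}\pi_r(X(s))=0\qquad\text{for all }r\in(0,T].
\]
\end{lemma}

\begin{proof}
For rational $b\in(t,T)$ let $M^b(s)$ be a c\`adl\`ag version of $\bP(\tau>b\mid\cF_s)$. Let $\tau_j$ be the exit time from $\{y:\dist(y,E\setminus O)>1/j\}$. Then $\{\tau>b\}=\bigcup_j\{\tau_j>b\}$, and on $\{\tau<T\}$ we have $\tau_j<\tau$ and $\tau_j\uparrow\tau$. By martingale convergence, $M^b(\tau_j\wedge T)\to\ind_{\{\tau>b\}}$. Hence $M^b(\tau-)=0$ on $\{\tau\le b\}$.

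By Proposition \ref{p:surv}, almost surely, for all rational $s\in(t,\tau\wedge b)$,
\[
\pi_{b-s}(X(s))\le M^b(s)+C(b-s)^\kappa\xi^* .
\]
On $\{\tau<T\}$ choose a rational $b\in(\tau,T)$ with $b-\tau<r$. The upper limit of $\pi_r(X(s))$, as $s\uparrow\tau$ along the rationals, is then at most $C(b-\tau)^\kappa\xi^*$. Letting $b\downarrow\tau$, we see that it is zero. Lower semicontinuity of $\pi_r$ removes the restriction to rational $s$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:expl}]
Let $u$ be admissible and $t\le s<s+r\le T$. Proposition \ref{p:surv} with $B=K\cap E$ and Lemma \ref{l:null} give
\begin{equation}\label{e:adm}
1-\pi_r(X(s))\le Cr^\kappa\bigl(\E_s\|u\|_q^q\bigr)^{1/q}\qquad\text{a.s.\ on }\{s<\tau\}.
\end{equation}

(i) On $\{\tau<T\}$ let $s\uparrow\tau$ along the rationals in \eqref{e:adm}. By Lemma \ref{l:approach}, $1\le Cr^\kappa\xi^*$ for all small rational $r$, which is impossible. So $\tau\ge T$ a.s. Since $m\delta<1$, Lemma \ref{l:duhamel} applies with $b=T$. Together with Lemma \ref{l:null}, it gives $X(T)\in O$ a.s.

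(ii) Take $s=t$ in \eqref{e:adm}, raise to the power $q$ and take expectations. Then use $\E\|u\|_q^q\le CJ(t,x,u)$.

(iii) $V$ is a nonnegative local mild solution by Theorem \ref{t:reg}. Along a sequence as in Definition \ref{d:expl}, \eqref{e:lower} gives $\liminf V(t_n,x_n)\ge cr^{-q\kappa}$ for all small $r$. So $V$ is explosive.

Let $v$ be an explosive local mild solution which is bounded below. Take a control as in Lemma \ref{l:eps}. By Lemma \ref{l:approach}, $v(\rho_j,X(\rho_j))\to\infty$ on $\{\tau<T\}$. By \eqref{e:eps}, this event has probability zero. As $K$ is closed, the control is admissible, and $X(T)\in O$ by (i). Now \eqref{e:eps} reads $J(t,x,u)\le v(t,x)+\eps T$. Hence $V\le v$. The opposite inequality is Theorem \ref{t:max}(i).

(iv) Necessity follows from Theorem \ref{t:reg}(iii). For sufficiency, repeat the last argument with $v=V$ and $\eps=0$.
\end{proof}

We now show that the threshold for explosion cannot be lowered. In particular, the finite-dimensional threshold $2$ is not the right one in general.

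\begin{proposition}\label{p:sharp}
Let $\delta\in(1/2,1)$ and $1<q<1/(1-\delta)$. There are data satisfying Hypotheses \ref{h:lin} and \ref{h:cost} with these exponents, with $Q$ of trace class, $K$ convex, $\ell=|u|^q$ and $\phi=0$, such that no local mild solution on $O$ is explosive.
\end{proposition}

\begin{proof}
Put $\beta=2\delta-1$. The assumption on $q$ gives $1/m<\delta$ and $(1-2/q)^+<\beta$. So we can choose $\theta\in(0,1/m)$ close to $1/m$, and $p>\max\{2,q\}$ close to $\max\{2,q\}$, such that
\begin{equation}\label{e:choice}
(1-\theta)(p-2)<\beta .
\end{equation}
Let $H=\ell^2$ with basis $(e_k)$, and set $\lambda_k=2^k$, $Ae_k=-\lambda_ke_k$ and $Qe_k=\lambda_k^{-\beta}e_k$. Let $E$ consist of the sequences with $\lambda_k^\theta x_k\to0$, with norm $\sup_k\lambda_k^\theta|x_k|$. Hypothesis \ref{h:lin}(i) is immediate. The coordinates of the Gaussian measure in (ii) have standard deviation at most $C\lambda_k^{\alpha-\delta}$, so (ii) holds for small $\alpha<\delta-\theta$. Condition (iii) follows from $2\lambda^{1+\beta}/(e^{2\lambda t}-1)\le Ct^{-2\delta}$. Let $K=\{x:|x_k|\le\lambda_k^{-\theta}\text{ for all }k\}$. Then $O$ is the open unit ball of $E$.

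Fix $n$ and write $\lambda=\lambda_n$, $a=\lambda^{-\theta}$, $\varsigma^2=\lambda^{-\beta}$ and $\eps=\varsigma^2/(n\lambda a)$. Note that $\eps<a$. Start at time $0$ from $x^n=(a-\eps)e_n$. The process $Y=a-X_n$ satisfies
\[
\mathrm dY=\bigl(\lambda(a-Y)-u_n\bigr)\dd s+\varsigma\dd B,\qquad Y(0)=\eps,
\]
for a real Brownian motion $B$. If $u=0$, then $Y(s)\le\eps+\lambda as+\varsigma B(s)$ until $Y$ reaches $0$. Measure space in units of $\eps$ and time in units of $\eps^2/\varsigma^2$. The right-hand side becomes a Brownian motion starting from $1$ with drift $1/n$. Since $\eps^2/\varsigma^2\to0$, we get $\pi_r(x^n)\to0$ for every $r>0$.

Now use $u_n=-p\varsigma^2/Y$ until the first time $\sigma$ at which $Y=a$. Before $\sigma$, It\^o's formula shows that the drift of $Y^{2-p}$ is at most $-\frac12(p-2)(p+1)\varsigma^2Y^{-p}$. Hence $Y$ does not reach $0$ before $\sigma$, and
\[
\E\int_0^{\sigma\wedge T}|u_n|^p\dd s\le C\varsigma^{2p-2}\eps^{2-p}=Cn^{p-2}\lambda_n^{(1-\theta)(p-2)-\beta}.
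\]
By \eqref{e:choice} this is bounded in $n$. At time $\sigma$ we have $X_n=0$. From then on let $u_n$ be the $n$-th coordinate of the control $w^{1/2}$ of Lemma \ref{l:cancel}, built from the noise after $\sigma$. For $k\ne n$ let $u_k$ be the $k$-th coordinate of $w^{1/2}$, built from time $0$. The resulting control is admissible, and its cost is bounded in $n$. So $\sup_nV(0,x^n)<\infty$. By Theorem \ref{t:max}(i), no local mild solution is explosive.
\end{proof}

\section{Application to a heat equation with a positivity constraint}\label{s:heat}

\begin{example}
Let $d\le3$, $H=L^2(\mathbb T^d)$ and $E=C(\mathbb T^d)$. Let $A=\Delta+a(\xi)$ with $a\in E$. For $d=1$ this is the operator of the growth model in \cite{CCGP}, with a continuous coefficient. Take
\[
Q=(c-A)^{-\beta},\qquad c>\max a,\qquad0\le\beta<1,\qquad\beta>\tfrac d2-1 .
\]
For $d=1$ this includes space-time white noise ($\beta=0$) and trace class noise ($\beta>1/2$). Consider the problem of minimizing
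\[
\E\Bigl[\int_t^T\Bigl(\tfrac1q|u(s)|_{L^2}^q+f(X(s))\Bigr)\dd s+\phi(X(T))\Bigr],
\]
where $f$ and $\phi$ are nonnegative, bounded and Lipschitz on $H$, subject to
\[
\partial_sX=\Delta X+aX+u+\sqrt Q\,\dot W,\qquad X(s,\xi)\ge0\quad\text{for all }(s,\xi)\in[t,T]\times\mathbb T^d .
\]
The positive cone $K$ has empty interior in $H$, whereas $O$ consists of all strictly positive continuous functions.

We check Hypothesis \ref{h:lin}. The heat kernel bound gives (i) with $\theta=d/4$. The spectral theorem gives (iii) with $\delta=(1+\beta)/2$. For (ii), choose $\alpha$ so small that $s=1+\beta-2\alpha>d/2$. The covariance in (ii) is at most $C(c-A)^{-s}$. This is at most $C(1-\Delta)^{-s}$, because $s<2$ and $A$ has the same domain as $\Delta$. Since $s>d/2$, the Gaussian field with covariance $(1-\Delta)^{-s}$ is continuous. So (ii) holds.

Theorems \ref{t:reg} and \ref{t:max} therefore apply for every $q>4/(4-d)$. In dimension one this includes the quadratic cost. On strictly positive profiles the value function is finite and continuously differentiable, with gradient in $L^2(\mathbb T^d)$, and it is the maximal local mild solution of
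\[
v_t+\tfrac12\Tr[QD^2v]+\langle x,ADv\rangle-\tfrac1m|Dv|^m+f(x)=0,\qquad v(T,\cdot)=\phi .
\]
From each such profile there is an optimal control, and every optimal trajectory is a weak solution of the closed loop equation
\[
\partial_sX=\Delta X+aX-|DV(s,X)|^{m-2}DV(s,X)+\sqrt Q\,\dot W .
\]
If $q>2/(1-\beta)$, Theorem \ref{t:expl} applies as well. The optimal trajectory is then strictly positive at every point of $[t,T]\times\mathbb T^d$, and $V$ is the only explosive solution bounded below. The same conclusions hold for two-sided constraints $g_1\le X\le g_2$ with continuous $g_1<g_2$, and for half-spaces with an arbitrary normal in $L^2(\mathbb T^d)$.

The control here can take both signs, which in a growth model amounts to allowing capital injections. The economic problems of \cite{CFG,GL} have a nonnegative consumption as their only control, an infinite horizon, and either no noise or multiplicative noise. They are not covered by our results.
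\end{example}

\end{document}
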